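\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,tcolorbox,hyperref}
\newtheorem{result}{Result}[section]
\newtheorem{proposition}[result]{Proposition}
\newtheorem{lemma}[result]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[result]{Definition}
\newtheorem{remark}[result]{Remark}
\newtheorem{problem}{Problem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\tot}[1]{\left\langle\!\!\left\langle #1\right\rangle\!\!\right\rangle}

\title{Tight Bounds for Broadband Quantum Sensing of\\ Diffusing Tones and Weak Gaussian Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the detection of an oscillating field of unknown frequency when the field evolves stochastically, a problem raised by Koor and Rebentrost. The sensor is one qubit with no other noise, assisted by ancillas and arbitrarily fast control. Let the field have amplitude at least $\eps$ and start in a band of width $\Delta$, let its phase diffuse at rate $\Gamma$, and let its frequency be a Brownian motion of strength $G$. With $\gamma=\Gamma+G^2/\eps^2$ and $\Delta\ge\max(\eps,\gamma)$, we prove that the optimal total runtime is
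\[
\Theta\big(\Delta^{1/2}/\eps^{3/2}+\gamma^{1/3}\Delta^{2/3}/\eps^{2}\big).
\]
This locates the threshold at which the Grover--Heisenberg limit is lost, and shows that a polynomial speedup over frequency scanning survives beyond it. For stationary Gaussian fields with integrable autocorrelation, we give a formula for the optimal runtime in the weak-field limit, up to universal constants. Here the upper bound assumes a line narrower than the band and a band of at most one octave. Every bandwidth exponent in $[1/2,1)$ occurs for some line shape. Both upper bounds come from one two-photon receiver.
\end{abstract}

\tableofcontents

\section{Introduction}

Oscillating fields in nature are not perfect tones. Their phases, frequencies and amplitudes fluctuate, and stochastic differential equations (SDEs) are the usual description of these fluctuations. Koor and Rebentrost \cite{KR} introduced \emph{stochastically evolving Hamiltonians}, whose coefficients solve SDEs. For $H(t)=\delta(t)\sigma_z$ with $d\delta=G\,dW$, they showed that $\delta(0)$ can be learned to precision $\eps$ at the Heisenberg limit provided $G\lesssim\eps^{3/2}$. They asked what happens in AC sensing, where the signal oscillates, and what happens under non-Markovian driving noise.

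The AC counterpart of the Heisenberg limit is due to Allen et al.~\cite{Allen}. Scanning a band of width $\Delta\ge\eps$ for a perfect tone of amplitude $\eps$ takes time of order $\Delta/\eps^2$. A sensor controlled by a quantum computer needs only $\widetilde O(\Delta^{1/2}/\eps^{3/2})$, and $\Omega(\Delta^{1/2}/\eps^{3/2})$ is necessary. This is the \emph{Grover--Heisenberg limit}.

In this work we determine how far the conclusion of \cite{KR} extends to this setting. Their condition $G\lesssim\eps^{3/2}$ no longer suffices, whatever the protocol, and we find the condition that replaces it. We also find the optimal cost when the condition fails. The answer differs from that for search with a faulty oracle, where any constant fault rate removes the speedup \cite{RS}. A constant diffusion rate changes the exponent of $\Delta$ from $1/2$ to $2/3$.

\subsection{Setting and main results}

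Throughout, $H(t)=\delta(t)\sigma_z$, and the unknown frequency $\omega_0$ lies in a known band $[\omega_{\min},\omega_{\min}+\Delta]$ with $\omega_{\min}\ge0$. Protocols are adaptive, may use ancillas and instantaneous unitaries, and must succeed with probability $2/3$. As in the sensing protocols of \cite{KR}, each run sees a fresh realization of $\delta$, and only classical information passes between runs (Definition~\ref{def:protocol}). We write $f\lesssim g$ for $f=O(g)$.

We begin with a tone whose phase and frequency both diffuse.

\begin{tcolorbox}
\begin{problem}\label{prob:diff}
Let $\delta(t)=B\cos\phi(t)$, where
\[
d\phi=\omega\,dt+\sqrt{2\Gamma}\,dW_1,\qquad d\omega=G\,dW_2,\qquad\omega(0)=\omega_0 .
\]
The initial phase is uniform, and $\phi(0),W_1,W_2$ are independent. The parameters $B,\omega_0,\Gamma,G$ are unknown, with $0\le\Gamma\le\Gamma_{\max}$ and $0\le G\le G_{\max}$.

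\textbf{Goal.} Decide whether $B=0$ or $\eps\le B\le\delta_{\max}$.
\end{problem}
\end{tcolorbox}

Put
\begin{equation}\label{eq:Tstar}
\gamma=\Gamma_{\max}+\frac{G_{\max}^2}{\eps^2},\qquad
T_*(\Delta)=\frac{\Delta^{1/2}}{\eps^{3/2}}+\frac{\gamma^{1/3}\Delta^{2/3}}{\eps^2}.
\end{equation}
In the broadband regime $\Delta\ge\max(\eps,\gamma)$, Result~\ref{res:main} gives the following, with universal constants.
\begin{enumerate}
\item The optimal total runtime is $\Theta(T_*(\Delta))$. There are no logarithmic factors and no dependence on $\omega_{\min}$ or $\delta_{\max}$.
\item The Grover--Heisenberg limit is retained if and only if
\[
G_{\max}\lesssim\eps^{3/2}(\eps/\Delta)^{1/4}\quad\text{and}\quad\Gamma_{\max}\lesssim\eps(\eps/\Delta)^{1/2}.
\]
At the threshold $G_{\max}=\eps^{3/2}$ of \cite{KR}, every protocol misses the limit by a factor $\Omega((\Delta/\eps)^{1/6})$.
\item Suppose each run lasts at most $t_{\max}\ge c_0(1/\eps+\gamma/\eps^2)$, where $c_0$ is a universal constant. Then the optimal total runtime is $\Theta\big(T_*(\Delta)+\Delta\sqrt{1+\gamma t_{\max}}/(\eps^3t_{\max})\big)$.
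\end{enumerate}

Next we let the amplitude fluctuate too, and drop the Markov property.

\begin{tcolorbox}
\begin{problem}\label{prob:gauss}
Let $\delta(t)=B\re(e^{i\omega_0t}\zeta(t))$, where $\zeta$ is a stationary, circularly symmetric complex Gaussian process. Its autocorrelation
\[
C(r)=\E\,\zeta(r)\overline{\zeta(0)}=\int e^{i\nu r}S(\nu)\,d\nu
\]
is known, continuous and integrable, with $C(0)=1$. We call $S$ the \emph{line shape}.

\textbf{Goal.} Decide whether $B=0$ or $B=\eps$.
\end{problem}
\end{tcolorbox}

Let $\chi(\nu)=\int_0^\infty C(r)e^{-i\nu r}dr$, so that $\re\chi=\pi S$, and define
\begin{equation}\label{eq:Lambda}
\Lambda=\inf_{c>0}\left\{c+\frac1\Delta\int_{\mathbb R}\frac{|\chi(\nu)|^2}{c+\pi S(\nu)}\,d\nu\right\}.
\end{equation}
\begin{enumerate}\setcounter{enumi}{3}
\item Result~\ref{res:gauss} shows that, for a fixed line shape and band and all sufficiently small $\eps$, every protocol needs total runtime $\Omega(1/(\eps^2\Lambda))$. This is attained if $\omega_{\min}\ge\Delta$ and the line is narrower than the band in the sense of \eqref{eq:narrow}.
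\item Result~\ref{res:exponents} evaluates $\Lambda$ for wide bands when $C'$ is also integrable. If $S(\nu)=\Theta((1+|\nu|)^{-1-\alpha})$, the weak-field runtime grows as $\Delta^{(1+\alpha)/(1+2\alpha)}$. If $S$ vanishes on an interval, it grows as $\Delta^{1/2}$.
\end{enumerate}
Earlier work is discussed in Remark~\ref{rem:prior}.

\subsection{Discussion and outlook}

In both problems it pays to listen off resonance. A second-order response at detuning $\beta$ decays only as $1/\beta$, whereas the decoherence caused by the signal decays faster. Our lower bounds show that no control strategy improves on the best such compromise by more than a constant factor. Several questions remain.
\begin{enumerate}
\item \textbf{Imperfect receivers.} We count only sensing time, and our constants are large. What changes if the sensor decoheres or the pulse rate is bounded?
\item \textbf{Gaussian signals of finite strength.} Result~\ref{res:gauss} takes $\eps\to0$ first. What is the crossover to signals stronger than their linewidth?
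\item \textbf{Small receivers.} Our protocols use ancillas. Can a single qubit attain the exponent $2/3$?
\end{enumerate}

\section{Sensing Protocols for Stochastically Evolving Signals}

In this section we fix the model and develop the two tools common to both problems. One reduces lower bounds to a single run. The other is the receiver.

\begin{definition}\label{def:protocol}
A \textbf{run} of duration $t$ prepares a pure state of the sensor and finitely many ancillas, evolves it under $H$ for time $t$ with finitely many instantaneous unitaries inserted, and ends with a projective measurement. A \textbf{protocol} performs a bounded number of runs, each chosen using the earlier outcomes and private randomness. The runs see independent realizations of $\delta$ with the same unknown parameters. The \textbf{total runtime} $T$ is the largest possible sum of their durations.
\end{definition}

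Mixed states, intermediate measurements and feedback within a run are included by purification. In particular, a protocol that watches one uninterrupted realization is a single run. In the interaction picture of the controls, a run obeys
\begin{equation}\label{eq:run}
\dot\psi(r)=-i\delta(r)A(r)\psi(r),\qquad\psi(0)=\psi_0,
\end{equation}
where $A(r)$ is Hermitian, $\|A(r)\|\le1$, and neither $A$ nor $\psi_0$ depends on the signal.

\begin{proposition}\label{prop:runs}
Let $B=\eps$ and fix all parameters except $\omega_0$. Suppose every run that a protocol may use satisfies
\[
\frac1\Delta\int_{\omega_{\min}}^{\omega_{\min}+\Delta}\E\|\psi(t)-\psi_0\|^2\,d\omega_0\le\lambda t,
\]
where $t$ is its duration. If the protocol succeeds with probability $2/3$, then $T\ge1/(36\lambda)$.
\end{proposition}

\begin{proof}
We use a chain rule for the Hellinger distance, in the spirit of \cite{Jayram}. Fix $\omega_0$ and the private randomness. Given the earlier outcomes, let $p$ and $q$ be the outcome distributions of run $i$ without and with the signal, and let $h_i=\sum_o(\sqrt{p_o}-\sqrt{q_o})^2$. If $\Pi_o$ are the measurement projectors, then $\sqrt{p_o}=\|\Pi_o\psi_0\|$ and $\sqrt{q_o}=(\E\|\Pi_o\psi(t)\|^2)^{1/2}$. The triangle inequality gives $h_i\le\E\|\psi(t)-\psi_0\|^2$.

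Let $\E_0$ denote expectation without the signal. Put $\rho_i=\sqrt{q_o/p_o}$ for the observed outcome, and $Z_i=\rho_1\cdots\rho_i$. Given the past, $1-\rho_i$ has mean $h_i/2$ and second moment at most $h_i$. If $Z=Z_{i-1}\le1$, the conditional mean of $(1-Z\rho_i)^2$ is therefore at most
\[
(1-Z)^2+Z(1-Z)h_i+Z^2h_i\le(1-Z)^2+h_i .
\]
If $Z>1$, then $(1-Z\rho_i)_+^2\le(1-\rho_i)^2$. Hence the final product satisfies $\E_0(1-Z_{\rm fin})_+^2\le\E_0\sum_ih_i$.

The total variation distance between the two laws of the transcript is $\E_0(1-Z_{\rm fin}^2)_+\le2\E_0(1-Z_{\rm fin})_+$, so its square is at most $4\E_0\sum_ih_i$. Average over the private randomness and over $\omega_0$, noting that $\E_0$ does not depend on $\omega_0$. This gives $1/9\le4\lambda T$.
\end{proof}

Now we describe the receiver. Take orthonormal states $\ket{\mathsf{ref}}$, $\ket{\mathsf x}$ and $\ket{\mathsf p_j},\ket{\mathsf q_j},\ket{\mathsf y_j}$ for $1\le j\le N$, and put $\ket{\mathsf p}=N^{-1/2}\sum_j\ket{\mathsf p_j}$. Write $J(\mathsf a,\mathsf b)=i(\ket{\mathsf b}\bra{\mathsf a}-\ket{\mathsf a}\bra{\mathsf b})$. For frequencies $E_1,\dots,E_N>0$, set
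\[
A=J(\mathsf x,\mathsf p)+\sum_jJ(\mathsf q_j,\mathsf y_j),\qquad H_c=\sum_jE_jJ(\mathsf p_j,\mathsf q_j).
\]
Evolve $\ket{\mathsf x}$ under $H_c+\delta(r)A$. Its amplitudes $x,p_j,q_j,y_j$ remain real. With $z_j=p_j+iq_j$ and $w_j=x/\sqrt N-iy_j$, they satisfy
\begin{equation}\label{eq:star}
\dot z_j=iE_jz_j+\delta w_j,\qquad\dot y_j=\delta\im z_j,\qquad\dot x=-\frac{\delta}{\sqrt N}\sum_j\re z_j .
\end{equation}
Since the state is a unit vector, $|z_j|\le1$, $|w_j|\le1$ and $|\dot w_j|\le|\delta|$.

Informally, amplitude passes from $\ket{\mathsf x}$ to $\ket{\mathsf y_j}$ by a Raman process. One quantum is absorbed and one is emitted, so the phase of the signal cancels. Because the amplitudes are real, $\ket{\mathsf y_j}$ acquires no Stark phase. Slow fluctuations of the signal therefore change the speed of the transfer without dephasing it.

\begin{algorithm}[ht]
\caption{Raman test}\label{alg:raman}
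\begin{algorithmic}[1]
\Require Frequencies $E_1,\dots,E_N>0$ and a duration $t$.
\Ensure \textsc{click} or \textsc{silent}.
\State Prepare $\ket{\mathsf s}=(\ket{\mathsf x}+\ket{\mathsf{ref}})/\sqrt2$.
\State Simulate $H_c+\delta(r)A$ for $0\le r\le t$, with mean error at most $10^{-3}$ in diamond distance.
\State Measure $\ket{\mathsf s}\bra{\mathsf s}$. Return \textsc{silent} if the state is $\ket{\mathsf s}$, and \textsc{click} otherwise.
\end{algorithmic}
\end{algorithm}

\paragraph{Analysis of Algorithm~\ref{alg:raman}.}
Line 2 is Hamiltonian reshaping by qDRIFT \cite{Campbell,HTFS,KR}. Embed the $3N+2$ states in $\lceil\log_2(3N+2)\rceil$ qubits, one of which is the sensor. The operator $A$ has eigenvalues $\pm1$, each of multiplicity $N+1$, and a kernel of even dimension. Let $Q$ be a traceless Hermitian involution on that kernel. Then $A\pm Q=U_\pm(\sigma_z\otimes I)U_\pm^\dagger$ for some unitaries $U_\pm$.

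Cut $[0,t]$ into $m$ equal slices. In each, choose a random sign, apply $U_\pm^\dagger$, evolve freely, and apply $e^{-iH_ct/m}U_\pm$. For a fixed signal path, the averaged channel of a slice agrees with the target to first order. Its error is $O(a^2)$, where $a$ is the integral of $\|H_c\|+|\delta|$ over the slice. By Cauchy--Schwarz the mean total error is $O(t^2(\|H_c\|^2+B^2)/m)$. Since $B$ is bounded, a large enough $m$ suffices, and the sensing time is still $t$.

If $B=0$, each slice is exactly $e^{-iH_ct/m}$, which fixes $\ket{\mathsf s}$. So the test never clicks. In general the ideal final state has overlap $(1+x(t))/2\in[0,1]$ with $\ket{\mathsf s}$, and hence
\begin{equation}\label{eq:click}
\Pr[\textsc{click}]\ge\tfrac12\big(1-\E x(t)\big)-10^{-3}.
\end{equation}
\hfill$\square$

\begin{remark}\label{rem:prior}
The closest existing works, and the ideas taken from them, are as follows.
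\begin{enumerate}
\item Allen et al.~\cite{Allen} treat perfect tones. They build a Grover oracle from a phase-independent Stark shift and quantum signal processing, at a polylogarithmic cost. Their lower bounds, including one for limited memory lifetime, are the $\gamma=0$ counterparts of those in Result~\ref{res:main}. Integrating the response over frequency comes from there and from \cite{Polloreno}.
\item Polloreno and Smith \cite{PS} propose an analog receiver with near-optimal scaling. Protocols for a discrete set of candidate frequencies are given in \cite{Chen,Liu}. Our receiver is also analog, in the tradition of \cite{FG}.
\item Bogorad and Harnik \cite{BH} and Bao et al.~\cite{Bao} apply Grover search to a stochastic dark-matter field. They observe that an off-resonant Stark phase keeps accumulating beyond the coherence time of the field, and they average over its fluctuations to obtain an oracle. Thus the idea that an incoherent signal can admit a speedup is theirs. We replace the Stark phase by a real transfer amplitude and prove optimality. We are not aware of an earlier lower bound that gives the dependence on the diffusion rates or the line shape.
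\item On the technical side, Result~\ref{res:integrated} adapts velocity averaging from kinetic theory \cite{GLPS}. Lemma~\ref{lem:test} uses a perturbed test function \cite{Kushner}. The limiting equations \eqref{eq:davies} are a weak-coupling limit in the sense of Davies \cite{Davies}. We prove what we need in each case.
\end{enumerate}
\end{remark}

\section{AC Sensing under Phase and Frequency Diffusion}

We now turn to Problem~\ref{prob:diff}. For $B>0$ write $\gamma_B=\Gamma+G^2/B^2$, so that $\gamma_B\le\gamma$ whenever a signal is present.

\subsection{A lower bound for arbitrary control}

The following inequality limits the total range of frequencies to which one run can respond.

\begin{result}[Integrated response of a run]\label{res:integrated}
For the signal of Problem~\ref{prob:diff} with $B>0$, every run of duration $t$ satisfies
\[
\int_{\mathbb R}\E\|\psi(t)-\psi_0\|^2\,d\omega_0\le26B^2t+\frac{137B^3t^2}{\sqrt{1+\gamma_Bt}}.
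\]
\end{result}

\begin{proof}
Write $\mathbf I[\,\cdot\,]=\int_{\mathbb R}\E[\,\cdot\,]\,d\omega_0$. Under this measure, $(\phi(r)\bmod2\pi,\omega(r))$ has distribution $\frac{d\phi}{2\pi}\,d\omega$ at every time $r$.

\emph{Step 1: Regularization.} Let $\theta(\omega)=e^{-\omega^2/2R^2}$ and $\hat\theta(k)=\int e^{-ik\omega}\theta(\omega)\,d\omega$. Then $\hat\theta\ge0$ and $\int\hat\theta=2\pi$. Define $\xi$ by
\[
\dot\xi=-i\delta A\big(\xi+\theta(\omega(r))\psi_0\big),\qquad\xi(0)=0 .
\]
We have $\|\xi(r)\|\le B\int_0^r\theta(\omega(r'))\,dr'$, which is bounded and $\mathbf I$-integrable. As $R\to\infty$, $\xi\to\psi-\psi_0$ on every path. Put $P(r)=\mathbf I\|\xi(r)\|^2$ and $M=\sup_{r\le t}P(r)<\infty$. By Fatou's lemma it suffices to bound $M$ independently of $R$.

\emph{Step 2: A transport equation.} For $n\in\mathbb Z$ and $k\in\mathbb R$, define the vectors
\[
F_n(r,k)=\mathbf I\big[e^{-in\phi(r)-ik\omega(r)}\xi(r)\big].
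\]
They form the Fourier transform of the conditional mean of $\xi(r)$ given the current phase and frequency. Plancherel and Jensen give
\begin{equation}\label{eq:bessel}
\sum_n\int\|F_n(r,k)\|^2\frac{dk}{2\pi}\le M .
\end{equation}
On a line $k_r=k_0-nr$ we have $d(n\phi+k_r\omega)=n\sqrt{2\Gamma}\,dW_1+k_rG\,dW_2$. Apply It\^o's formula, take expectations at fixed $\omega_0$, and integrate over $\omega_0$. This yields
\begin{equation}\label{eq:transport}
\frac{d}{dr}F_n(r,k_r)=-\big(\Gamma n^2+\tfrac12G^2k_r^2\big)F_n+g_n+h_n,
\end{equation}
with the right side evaluated at $(r,k_r)$, where
\[
g_n=-\tfrac{iB}{2}A(r)(F_{n-1}+F_{n+1}),\qquad h_n=-\tfrac{iB}{2}\mathbf 1_{|n|=1}\,\hat\theta(k)A(r)\psi_0 .
\]
Fourier inversion of $\theta(\omega)\cos\phi$ also gives
\begin{equation}\label{eq:progress}
\dot P=2\re\mathbf I\langle\xi,-i\delta\theta A\psi_0\rangle=2\re\sum_{n=\pm1}\int\langle F_n,h_n\rangle\frac{dk}{2\pi}.
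\end{equation}
Consequently, by Cauchy--Schwarz in $r$,
\begin{equation}\label{eq:MY}
M\le2B\sqrt t\,Y,\qquad\text{where}\quad Y^2=\sup_{n=\pm1,\ k\in\mathbb R}\int_0^t\|F_n(r,k)\|^2dr .
\end{equation}

\emph{Step 3: Dissipation.} Let $\|\cdot\|_*$ be the norm of $L^2([0,t]\times\mathbb R,\,dr\,dk/2\pi)$. Take the inner product of \eqref{eq:transport} with $2F_n$ and keep the real part. Integrate over $r$ and $k_0$, and sum over $n$. The terms with $g_n$ converge absolutely by \eqref{eq:bessel}, and they cancel because $A$ is Hermitian. By \eqref{eq:progress}, the terms with $h_n$ add up to $P(t)$. Dropping the nonnegative boundary term at $r=t$, we get
\[
\sum_n\big(2\Gamma n^2\|F_n\|_*^2+G^2\|kF_n\|_*^2\big)\le M .
\]
Together with \eqref{eq:bessel}, this implies for $n=\pm1$ that
\begin{equation}\label{eq:norms}
\|F_n\|_*^2\le\frac{tM}{\max(1,\Gamma t)},\qquad\|g_n\|_*^2\le\frac{B^2tM}{2},\qquad G^2\|kg_n\|_*^2\le\frac{B^2M}{2}.
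\end{equation}

\emph{Step 4: Averaging.} Fix $n=\pm1$ and $k$. For a function $f\ge0$, let
\[
[f](r)=\int_0^rf\big(r',k+n(r-r')\big)\,dr'
\]
be its integral along the line ending at $(r,k)$. These lines are disjoint for different $r$, and the change of variables has Jacobian one. So $\int_0^t[f]\,dr\le\int_0^t\!\int_{\mathbb R}f$. Also $[\|h_n\|]\le\pi B$. We claim that
\begin{equation}\label{eq:Y}
Y\le2\pi B\sqrt t+\pi B\sqrt{2tM/\beta},\qquad\text{where}\quad\beta=\max\big(B,\,B\sqrt{\Gamma t},\,G\sqrt t\big).
\end{equation}

Suppose first that $\beta=G\sqrt t$. By \eqref{eq:transport}, $\|F_n(r,k)\|\le\pi B+[\|g_n\|](r)$. Apply Cauchy--Schwarz along the line with the weight $1+\beta^2k'^2$, where $k'$ is the running second coordinate. The reciprocal of this weight has integral at most $\pi/\beta$. Using \eqref{eq:norms},
\[
\int_0^t[\|g_n\|]^2\,dr\le\frac\pi\beta\cdot2\pi\big(\|g_n\|_*^2+\beta^2\|kg_n\|_*^2\big)\le\frac{2\pi^2B^2tM}{\beta},
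\]
and \eqref{eq:Y} follows.

Otherwise $\beta=B\max(1,\sqrt{\Gamma t})$. Let $a$ be the maximum of $\|F_n\|$ on the line ending at $(r,k)$. By \eqref{eq:transport}, $a^2\le2[\|F_n\|\|g_n\|](r)+2\pi Ba$. Hence $\|F_n(r,k)\|\le2\pi B+(2[\|F_n\|\|g_n\|](r))^{1/2}$. Now
\[
\int_0^t2[\|F_n\|\|g_n\|]\,dr\le4\pi\|F_n\|_*\|g_n\|_*\le\frac{2\sqrt2\,\pi B^2tM}{\beta},
\]
which again gives \eqref{eq:Y}.

Combining \eqref{eq:MY} and \eqref{eq:Y} yields $M\le4\pi B^2t+2\pi B^2t\sqrt{2M/\beta}$, and therefore $M\le8\pi B^2t+8\pi^2B^4t^2/\beta$. Finally $\beta^2\ge B^2(1+\gamma_Bt)/3$, $8\pi<26$ and $8\sqrt3\pi^2<137$.
\end{proof}

\subsection{A matching protocol}

We use Raman tests with equally spaced frequencies, and choose the spacing $\beta$ just large enough to tolerate the noise. Fix $K=10^4$. In Algorithm~\ref{alg:search}, $\textsc{Test}(E_1,\dots,E_N;t)$ means running Algorithm~\ref{alg:raman} sixty times, each time with an independent duration uniform in $[0,t]$.

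\begin{algorithm}[ht]
\caption{Raman search}\label{alg:search}
\begin{algorithmic}[1]
\Require The parameters $\eps,\delta_{\max},\gamma,\omega_{\min},\Delta$ of Problem~\ref{prob:diff}, with $\Delta\ge\max(\eps,\gamma)$.
\Ensure The correct decision, with probability at least $2/3$.
\For{$b=\eps,2\eps,4\eps,\dots$ with $b\le\delta_{\max}$}
\State $\nu_b\gets4K^2(b+\gamma)$, \ $\beta\gets K\nu_b$.
\State $\textsc{Test}(\beta;\,100\beta/b^2)$. \Comment{Covers $\omega_0\le\nu_b$}
\State $\nu\gets\max(\omega_{\min},\nu_b)$.
\While{$\nu\le\omega_{\min}+\Delta$}
\State $D\gets\min(\nu,\Delta+\nu_b)$, \ $\beta\gets\max\big(2b,(2K^2\gamma^2D)^{1/3}\big)$, \ $N\gets\lceil D/\beta\rceil$.
\State $E_j\gets\nu+(j+2)\beta$ for $1\le j\le N$.
\State $\textsc{Test}(E_1,\dots,E_N;\,100\beta\sqrt N/b^2)$. \Comment{Covers $\omega_0\in[\nu,\nu+D]$}
\State $\nu\gets\nu+D$.
\EndWhile
\EndFor
\State Report a signal if and only if some test clicked.
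\end{algorithmic}
\end{algorithm}

\paragraph{Analysis of Algorithm~\ref{alg:search}.}
There are no false alarms. Suppose a signal is present, and take the $b$ with $b\le B\le2b$. If $\omega_0\le\nu_b$, the test in line 3 satisfies case (ii) of Lemma~\ref{lem:test} below.

Otherwise $\omega_0\in[\nu,\nu+D]$ in some pass of the inner loop. In every pass $\nu_b\le D\le\nu$, which gives $\beta\le D/2$ and $N\le2D/\beta$. It follows that
\[
K^2\gamma^2N\le\beta^2,\qquad K^2B^2N\le4K^2bD\le D^2\le\omega_0^2,\qquad2\beta\le\omega_0 .
\]
Some $E_j-\omega_0$ lies in $[2\beta,3\beta]$, so case (i) of the lemma applies. In either case, \eqref{eq:click} shows that each of the sixty runs clicks with probability at least $0.02$. We have $0.98^{60}<1/3$.

One pass of the inner loop costs $O(\sqrt{D\beta}/b^2)=O(D^{1/2}/b^{3/2}+\gamma^{1/3}D^{2/3}/b^2)$. The widths $D$ double in every pass except possibly the last, and never exceed $\Delta+\nu_b=O(\Delta+b)$. The cost of scale $b$ is thus
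\[
O\left(\frac{b+\gamma}{b^2}+\frac{(\Delta+b)^{1/2}}{b^{3/2}}+\frac{\gamma^{1/3}(\Delta+b)^{2/3}}{b^2}\right).
\]
This decreases geometrically in $b$. Since $\Delta\ge\max(\eps,\gamma)$, the total is $O(T_*(\Delta))$. \hfill$\square$

\begin{lemma}\label{lem:test}
Let $0<B\le\beta$, $v=B^2/(\beta\sqrt N)$ and $100\le vt\le400$. Assume one of the following:
\begin{enumerate}
\item[(i)] $K\gamma_B\sqrt N\le\beta$, \ $\omega_0\ge\max(2\beta,KB\sqrt N)$, \ and $E_j-\omega_0\in[2\beta,3\beta]$ for some $j$;
\item[(ii)] $N=1$, \ $E_1=\beta$, \ $0\le\omega_0\le\beta/K$, \ and $\gamma_B\le\beta/K^2$.
\end{enumerate}
Then the solution of \eqref{eq:star} satisfies $X:=\frac1t\int_0^t\frac12(1-\E x(r))\,dr\ge0.03$.
\end{lemma}

\begin{proof}
We construct a bounded quantity whose mean increases at a rate of order $v$ as long as $x$ stays near $1$. Only one index $j$ is involved, and we omit it. Let $\mathcal L=\omega\partial_\phi+\Gamma\partial_\phi^2$ and
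\[
\mu(\phi,\omega)=\sum_\pm\mu_\pm e^{\mp i\phi},\qquad\mu_\pm=\frac{B/2}{E\mp\omega+i\Gamma}.
\]
Then $(\mathcal L+iE)\mu=i\delta$. For a function $\kappa(\phi,\omega)$ to be chosen, put $L=y+\re(\mu z+\kappa w)$. We have $\dot y=\re(-i\delta z)$, so \eqref{eq:star} and It\^o's formula show that the drift of $L$ is
\begin{equation}\label{eq:drift}
\re\Big[(\delta\mu+\mathcal L\kappa)w+\kappa\dot w+\tfrac12G^2(\mu''z+\kappa''w)\Big],
\end{equation}
where primes denote $\partial_\omega$. Up to the stopping times used below, the martingale part has bounded integrands.

\emph{Case (i).} Choose
\[
\kappa=\sum_\pm\frac{B\mu_\pm}{4(2\Gamma\pm i\omega)}e^{\mp2i\phi},\qquad\text{so that}\qquad\delta\mu+\mathcal L\kappa=V:=\tfrac B2(\mu_++\mu_-).
\]
Let $\tau$ be the first time at which $|\omega-\omega_0|=\beta$. Doob's inequality gives $\Pr[\tau<t]\le G^2t/\beta^2\le vt/K\le0.04$. Before $\tau$ we have $E-\omega\in[\beta,4\beta]$ and $\omega\ge\omega_0/2\ge\beta$. Also $\Gamma\le\beta$. Direct calculation gives
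\begin{gather*}
\frac{B^2}{17\beta}\le\re V\le\frac{B^2}{2\beta},\qquad|\im V|\le\frac{B^2\Gamma}{2\beta^2},\\
|\mu|\le1,\qquad|\kappa|\le\frac{B^2}{2\beta\omega_0}\le\frac14,\qquad|\mu''|\le\frac2{\beta^2},\qquad|\kappa''|\le\frac2{\beta^2}.
\end{gather*}
Now $\re(Vw)=x\re V/\sqrt N+y\im V$, and the first summand is at least $v/17-v(1-x)/2$. The remaining terms of \eqref{eq:drift} have total size at most
\[
\frac{B^2\Gamma}{2\beta^2}+\frac{2G^2}{\beta^2}+\frac{B^3}{2\beta\omega_0}\le\frac{3v}{K}.
\]
Moreover $|L|\le9/4$ and $|L(0)|\le1/4$. Since $1-x\ge0$, optional stopping yields
\[
\frac52\ge\E L(t\wedge\tau)-\E L(0)\ge vt\left[0.96\left(\frac1{17}-\frac3K\right)-X\right].
\]
As $vt\ge100$, we obtain $X\ge0.056-0.025>0.03$.

\emph{Case (ii).} Choose $\kappa=0$, and let $\tau$ be the first time at which $|\omega-\omega_0|=\beta/100$. Then $\Pr[\tau<t]\le10^4vt/K^2\le0.04$. Before $\tau$ we have $|\omega|+\Gamma\le0.011\beta$, so $|\mu-\delta/\beta|\le0.012B/\beta$ and $|\mu''|\le3/\beta^2$. The drift \eqref{eq:drift} is therefore at least
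\[
\frac{\delta^2x}{\beta}-0.02v\ge v\big[\cos^2\phi-0.02-(1-x)\big].
\]
At each time $\phi$ is uniform and independent of $\tau$. Also $L(0)=0$ and $|L|\le5/2$. Hence $5/2\ge vt\,(0.96\cdot0.48-2X)$, which gives $X\ge0.2$.
\end{proof}

\subsection{The optimal runtime}

\begin{result}\label{res:main}
Let $\Delta\ge\max(\eps,\gamma)$. The optimal total runtime for Problem~\ref{prob:diff} is $\Theta(T_*(\Delta))$, with $T_*$ as in \eqref{eq:Tstar}. In particular, it is $O(\Delta^{1/2}/\eps^{3/2})$ if and only if $\gamma\lesssim\eps^{3/2}/\Delta^{1/2}$.

There is also a universal $c_0\ge1$ with the following property. If runs are limited to duration $t_{\max}\ge c_0(1/\eps+\gamma/\eps^2)$, the optimal total runtime is
\[
\Theta\left(T_*(\Delta)+\frac{\Delta\sqrt{1+\gamma t_{\max}}}{\eps^3t_{\max}}\right).
\]
The lower bounds hold even if $\Gamma=\Gamma_{\max}$, $G=G_{\max}$ and $B\in\{0,\eps\}$ are promised.
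\end{result}

\begin{proof}
The function $t/\sqrt{1+\gamma t}$ is increasing. So if no run is longer than $t$, Result~\ref{res:integrated} and Proposition~\ref{prop:runs} give
\begin{equation}\label{eq:master}
\frac\Delta{36}\le T\left(26\eps^2+\frac{137\eps^3t}{\sqrt{1+\gamma t}}\right).
\end{equation}
Take $t=T$. Then either $T\gtrsim\Delta/\eps^2$ or $\eps^3T^2\gtrsim\Delta\max(1,\sqrt{\gamma T})$. Each alternative implies $T\gtrsim T_*(\Delta)$. Algorithm~\ref{alg:search} attains this bound.

For limited runs, take $t=t_{\max}$ in \eqref{eq:master}. Since $\eps^2t_{\max}^2\ge1+\gamma t_{\max}$, the second summand dominates, and the lower bound follows. For the upper bound let $\Delta'=c_1\eps^3t_{\max}^2/\sqrt{1+\gamma t_{\max}}$. Then $T_*(\Delta')\le(c_1^{1/2}+c_1^{2/3})t_{\max}$ and $\Delta'\ge c_1c_0^{3/2}(\eps+\gamma)$. Choose $c_1$ small and then $c_0$ large. Algorithm~\ref{alg:search} then applies to any band of width $\Delta'$ and takes total time at most $t_{\max}$. If $\Delta\le\Delta'$, run it on the original band. Otherwise run it on $\lceil\Delta/\Delta'\rceil$ sub-bands. As there are no false alarms, the success probability is unchanged.
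\end{proof}

\begin{remark}
The speedup does not come from restarting the SDE. If $\delta_{\max}\le2\eps$ and $\omega_{\min}\ge\Delta+\nu_\eps$, one pass of the inner loop covers the whole band. A single run of duration $O(T_*(\Delta))$ then clicks with probability at least $0.02$.
\end{remark}

\section{AC Sensing under Gaussian Fluctuations}

We now consider Problem~\ref{prob:gauss}. The line shape and the band are fixed while $\eps\to0$. The function $\chi$ is bounded, uniformly continuous and square integrable, and $0<\Lambda<\infty$. We say that the line is \emph{narrower than the band} if
\begin{equation}\label{eq:narrow}
\int_{-\Delta}^{\Delta}S\ge\frac12\qquad\text{and}\qquad|\chi(\nu)|\le\frac2{|\nu|}\quad\text{for }|\nu|\ge\Delta .
\end{equation}

\begin{result}\label{res:gauss}
For every line shape and band in Problem~\ref{prob:gauss}, there is an $\eps_0>0$ such that the following hold for $0<\eps\le\eps_0$.
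\begin{enumerate}
\item[(a)] Every protocol has total runtime at least $1/(37\eps^2\Lambda)$.
\item[(b)] If $\omega_{\min}\ge\Delta$ and \eqref{eq:narrow} holds, repeated Raman tests solve the problem in total runtime $O(1/(\eps^2\Lambda))$, with a universal constant.
\end{enumerate}
\end{result}

\begin{proof}
When the signal is present, its covariance is $\mathcal K(r)=\frac{\eps^2}2\re(e^{i\omega_0r}C(r))$, and
\begin{equation}\label{eq:Khat}
\int_0^\infty\mathcal K(r)e^{-i\nu r}dr=\frac{\eps^2}4(\chi_++\chi_-),\qquad\chi_+=\chi(\nu-\omega_0),\quad\chi_-=\overline{\chi(-\nu-\omega_0)}.
\end{equation}
Note that $\re\chi_\pm\ge0$. Cut a run of duration $t$ into blocks $I_1,\dots,I_n$ of length $\ell=\Theta(\eps^{-1/2})$, the last possibly shorter. Put
\[
\mathcal M_i=\iint_{r,r'\in I_i,\ r>r'}\mathcal K(r-r')A(r)A(r')\,dr\,dr' .
\]
Lemma~\ref{lem:blocks} below provides vectors $\varphi_0=\psi_0,\varphi_1,\dots,\varphi_n$ of norm at most one such that
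\begin{equation}\label{eq:blocks}
\varphi_i=(I-\mathcal M_i)\varphi_{i-1}+e_i,\qquad\|\E\psi(t)-\varphi_n\|+\sum_i\big(\|e_i\|+\|\mathcal M_i\|^2\big)=o(\eps^2t).
\end{equation}
The error is uniform in $t$, $A$ and $\omega_0$.

\emph{Part (a).} Define
\[
a_i(\nu)=\int_{I_i}e^{-i\nu r}A(r)\psi_0\,dr,\qquad b_i(\nu)=\int_{I_i}e^{-i\nu r}A(r)\varphi_{i-1}\,dr,
\]
and abbreviate $\tot{f}=\frac{\eps^2}4\sum_i\sum_\pm\int f\,\frac{d\nu}{2\pi}$. By Plancherel, $\tot{\|a_i\|^2}$ and $\tot{\|b_i\|^2}$ are at most $\eps^2t/2$.

Let $d=1-\re\langle\psi_0,\varphi_n\rangle$. Summing the increments in \eqref{eq:blocks}, and using \eqref{eq:Khat} with the convolution theorem, we find
\[
d=\re\tot{\chi_\pm\langle a_i,b_i\rangle}+o(\eps^2t),\qquad1-\|\varphi_n\|^2=2\tot{\re\chi_\pm\|b_i\|^2}+o(\eps^2t).
\]
Since $\|\varphi_n-\psi_0\|^2\ge0$, we have $1-\|\varphi_n\|^2\le2d$. For any $c>0$, the AM--GM inequality now gives
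\begin{align*}
2d&\le\tot{\frac{|\chi_\pm|^2\|a_i\|^2}{c+\re\chi_\pm}}+\tot{(c+\re\chi_\pm)\|b_i\|^2}+o(\eps^2t)\\
&\le\tot{\frac{|\chi_\pm|^2\|a_i\|^2}{c+\re\chi_\pm}}+\frac{c\eps^2t}2+d+o(\eps^2t).
\end{align*}
The vectors $a_i$ do not depend on $\omega_0$. Averaged over the band, the first term on the right is therefore at most $\frac{\eps^2t}{2\Delta}\int|\chi|^2/(c+\pi S)$. Also $\E\|\psi(t)-\psi_0\|^2=2d+o(\eps^2t)$. After optimizing $c$, Proposition~\ref{prop:runs} applies with $\lambda=\eps^2(\Lambda+o(1))$. This proves (a).

\emph{Part (b).} Let $E_1,\dots,E_N$ be the multiples of $\beta$ in $(\omega_{\min}-\Delta,\omega_{\min}+2\Delta]$, where $\beta>0$ is small and independent of $\eps$. The ideal receiver obeys \eqref{eq:run} with $A(r)=e^{iH_cr}Ae^{-iH_cr}$, and we take $\psi_0=\ket{\mathsf x}$. Choose $\ell$ to be a multiple of the period $2\pi/\beta$. All full blocks then have the same operator
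\[
\mathcal M=\int_0^\ell dr\,\mathcal K(r)\int_r^\ell dr'\,e^{iH_cr'}\big(Ae^{-iH_cr}Ae^{iH_cr}\big)e^{-iH_cr'}.
\]
The average over $r'$ retains the part that commutes with $H_c$. By dominated convergence, $4\mathcal M/(\eps^2\ell)$ thus tends to an operator $\overline{\mathcal M}$ commuting with $H_c$, uniformly in $\omega_0$. On $\ker H_c$, this operator is the compression of $4\eps^{-2}\int_0^\infty\mathcal K(r)Ae^{-iH_cr}A\,dr$. By \eqref{eq:blocks},
\[
\E\psi(4u/\eps^2)\longrightarrow e^{-u\overline{\mathcal M}}\ket{\mathsf x}\qquad(\eps\to0),
\]
uniformly for bounded $u$ and for $\omega_0$ in the band.

We read off $\overline{\mathcal M}$ from \eqref{eq:star}. The operator $-iA$ sends $(x,y)$ to $z_j=w_j$, and $e^{-iH_cr}$ multiplies $z_j$ by $e^{iE_jr}$. Put
\[
k(E)=\overline{\chi(E-\omega_0)}+\chi(-E-\omega_0),\qquad k(E_j)=R_j+iV_j,\qquad R_j\ge0 .
\]
By \eqref{eq:Khat} at $\nu=-E_j$, the limiting amplitudes solve
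\begin{equation}\label{eq:davies}
\frac{dx}{du}=-\frac1N\sum_jR_jx-\frac1{\sqrt N}\sum_jV_jy_j,\qquad\frac{dy_j}{du}=\frac{V_j}{\sqrt N}x-R_jy_j,
\end{equation}
with $x(0)=1$ and $y_j(0)=0$. Taking Laplace transforms,
\begin{equation}\label{eq:laplace}
\int_0^\infty ce^{-cu}x(u)\,du=\frac c{c+\Sigma_N},\qquad\Sigma_N=\frac1N\sum_j\left(R_j+\frac{V_j^2}{c+R_j}\right).
\end{equation}

Set $c=\Lambda/2$. As $\beta\to0$, the Riemann sum $\Sigma_N$ converges, uniformly in $\omega_0$, to an average $\Sigma$ over an interval of length $3\Delta$. This interval contains $(\omega_0-\Delta,\omega_0+\Delta)$. Each summand is at least $R_j$, and also at least $|k(E_j)|^2/(c+R_j)$. Hence
\begin{equation}\label{eq:Sigma}
\Sigma\ge\frac1{3\Delta}\int_{-\Delta}^\Delta\pi S\ge\frac1{2\Delta},\qquad\Sigma\ge\frac1{3\Delta}\int_{-\Delta}^\Delta\frac{|k(\omega_0+\nu)|^2}{c+\re k(\omega_0+\nu)}\,d\nu .
\end{equation}
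We claim that $\Sigma\ge c/36$. If $c<2/\Delta$, the first inequality suffices. Suppose $c\ge2/\Delta$. Since $E+\omega_0\ge\Delta$, condition \eqref{eq:narrow} gives $|\chi(-E-\omega_0)|\le2/\Delta\le c$. So for $|\nu|<\Delta$ and $k=k(\omega_0+\nu)$,
\[
c+\re k\le2(c+\pi S(\nu)),\qquad|\chi(\nu)|^2\le2|k|^2+8/\Delta^2 .
\]
Moreover $\int_{|\nu|\ge\Delta}|\chi|^2\le8/\Delta$. Substituting into \eqref{eq:Lambda} and using \eqref{eq:Sigma},
\[
2c=\Lambda\le c+12\Sigma+\frac{24}{c\Delta^2}\le c+12\Sigma+\frac{12}{\Delta}\le c+36\Sigma .
\]
This proves the claim.

Now draw $u$ from the exponential distribution of rate $c$. If $u\le7/c$, run Algorithm~\ref{alg:raman} for time $4u/\eps^2$; otherwise skip the run. Choose $\beta$ small, and then $\eps$ small. By \eqref{eq:click} and \eqref{eq:laplace}, a click occurs with probability at least $\frac1{74}-e^{-7}-3\cdot10^{-3}>\frac1{200}$, for every $\omega_0$ in the band. Each run lasts at most $56/(\eps^2\Lambda)$, and $300$ repetitions suffice.
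\end{proof}

\begin{lemma}\label{lem:blocks}
For the signal of Problem~\ref{prob:gauss} with $B=\eps$, and any measurable Hermitian $A(r)$ of norm at most one, there are vectors $\varphi_0=\psi_0,\dots,\varphi_n$ of norm at most one satisfying \eqref{eq:blocks}.
\end{lemma}

\begin{proof}
Let $\tilde\delta$ be independent of $\delta$, have the same law as $\delta$ on each block, and be independent across blocks. Let $\varphi_i$ be the mean state after $i$ blocks under $\tilde\delta$. By independence, $\varphi_i$ is obtained from $\varphi_{i-1}$ by the mean propagator of block $i$. In the Dyson expansion of that propagator, the first- and third-order terms have mean zero, and the second-order term has mean $-\mathcal M_i$. The remainder has mean norm at most $\E(\int_{I_i}|\delta|)^4/24\le\eps^4|I_i|^4$. Also $\|\mathcal M_i\|\le\eps^2|I_i|^2$. The sum in \eqref{eq:blocks} is thus at most $2\eps^4\ell^3t=o(\eps^2t)$.

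To compare $\delta$ with $\tilde\delta$ we use Gaussian interpolation. The final state is a smooth function of the signal in $L^2[0,t]$. Its second derivative has the symmetric kernel
\[
\Psi(r,r')=-U(t,r)A(r)U(r,r')A(r')U(r',0)\psi_0\qquad(r>r'),
\]
where $U$ is the propagator, so $\|\Psi\|\le1$. For the signal $\sqrt s\,\delta+\sqrt{1-s}\,\tilde\delta$, Gaussian integration by parts gives
\[
\frac d{ds}\E\psi(t)=\frac12\iint_{r,r'\text{ in different blocks}}\mathcal K(r-r')\,\E\Psi(r,r')\,dr\,dr' .
\]
There are at most $t/\ell$ interior block boundaries. Therefore
\[
\|\E\psi(t)-\varphi_n\|\le\frac{\eps^2t}2\int_0^\infty|C(r)|\min(1,r/\ell)\,dr .
\]
This is $o(\eps^2t)$ by dominated convergence, since $\ell\to\infty$.
\end{proof}

It remains to evaluate $\Lambda$.

\begin{result}\label{res:exponents}
Fix a line shape for which $C$ is absolutely continuous and $C,C'$ are integrable. Then \eqref{eq:narrow} holds for all large $\Delta$. As $\Delta\to\infty$, with constants depending on the line shape:
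\begin{enumerate}
\item[(a)] If $S(\nu)=\Theta((1+|\nu|)^{-1-\alpha})$ on $\mathbb R$ with $\alpha>0$, then $1/\Lambda=\Theta(\Delta^{(1+\alpha)/(1+2\alpha)})$.
\item[(b)] If $S$ vanishes on an interval, then $1/\Lambda=\Theta(\Delta^{1/2})$.
\end{enumerate}
\end{result}

\begin{proof}
Integration by parts and the Riemann--Lebesgue lemma give $i\nu\chi(\nu)\to1$ as $|\nu|\to\infty$. This proves \eqref{eq:narrow} for large $\Delta$.

In case (a), for $0<c\le1$ the integral in \eqref{eq:Lambda} is of order
\[
1+\int_1^\infty\frac{d\nu}{c\nu^2+\nu^{1-\alpha}}=\Theta\big(c^{-\alpha/(1+\alpha)}\big),
\]
as one sees by splitting at $\nu=c^{-1/(1+\alpha)}$. In case (b), $\chi$ is the boundary value of a nonzero Hardy-class function, so it is nonzero almost everywhere. The integral is then $\Theta(1/c)$. Minimizing over $c$ gives both claims.
\end{proof}

Case (a) includes the Mat\'ern line shapes $S\propto(1+\nu^2)^{-(1+\alpha)/2}$ for all $\alpha>0$, so every exponent in $(1/2,1)$ occurs. For $\alpha=2k-1$, the process $\zeta$ is the last component of the linear SDE
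\[
d\zeta_1=-\zeta_1\,dt+g\,dW,\qquad d\zeta_j=(\zeta_{j-1}-\zeta_j)\,dt\quad(2\le j\le k),
\]
with $W$ a complex Wiener process and $g$ a normalizing constant. The exponent is then $2k/(4k-1)$. The Ornstein--Uhlenbeck case $k=1$ gives $2/3$, as for phase diffusion. Case (b) includes the Maxwellian line $S\propto\sqrt\nu\,e^{-\nu}\mathbf 1_{\nu>0}$ used to model axion dark matter, for which $C(r)=(1-ir)^{-3/2}$. Table~\ref{tab:summary} collects the results.

\begin{table}[ht]
\centering
\begin{tabular}{l|c|l}
Signal & Order of optimal total runtime & Regime\\\hline
Diffusing tone & $\Delta^{1/2}/\eps^{3/2}$ & $\eps\le\Delta$, \ $\gamma\le\eps^{3/2}\Delta^{-1/2}$\\
Diffusing tone & $\gamma^{1/3}\Delta^{2/3}/\eps^2$ & $\eps\le\Delta$, \ $\eps^{3/2}\Delta^{-1/2}\le\gamma\le\Delta$\\
Gaussian, general line & $1/(\eps^2\Lambda)$ & weak field, \eqref{eq:narrow}\\
Gaussian, Mat\'ern line & $\Delta^{(1+\alpha)/(1+2\alpha)}/\eps^2$ & weak field, large $\Delta$\\
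Gaussian, Maxwellian line & $\Delta^{1/2}/\eps^2$ & weak field, large $\Delta$
\end{tabular}
\caption{Matching upper and lower bounds. The Gaussian rows assume $\omega_{\min}\ge\Delta$ and take $\eps\to0$ at a fixed band. The last two rows use the linewidth as the unit of frequency.}
\label{tab:summary}
\end{table}

\end{document}
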